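# Convex synthesis of cautious adaptive controllers under log-concave uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract**

A cautious adaptive controller minimizes a cost averaged over the posterior distribution of the plant, and this minimization is not convex. We consider scalar ARX plants with a log-concave posterior density. The cost is the risk of instability, or of violating an $H_\infty$ bound on the noise response. We prove that: (i) a controller with risk $R$ works for every plant in a convex set of probability $1-O(R/\eta)$ once the admissible pole radius is relaxed by a factor $1+\eta$, and this dependence on $\eta$ is optimal; and (ii) a sampled convex program of polynomial size returns, with prescribed accuracy and confidence, a controller whose risk is $O(\eta^{-3})$ times the least risk with which any linear time-invariant controller meets the specification tightened by $1+\eta$. The constants do not depend on the distribution or on the orders of plant and controller.

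For stabilization under a Gaussian posterior no tightening is needed. The factor is then polynomial in the order and in the norms of the mean, the covariance and its inverse.

*Keywords:* Adaptive control; Cautious control; Randomized algorithms; Convex optimization; Log-concave distributions

## 1. Introduction

### 1.1. The control problem

A scalar plant with parameter $\vartheta$ is to be regulated by a linear controller $\gamma$. The loop must be stable and, if desired, the $H_\infty$ norm of its weighted noise response must stay below a given level. Put $J(\vartheta,\gamma)=1$ if this specification is violated, and $J(\vartheta,\gamma)=0$ otherwise. For known $\vartheta$, finding a controller with zero cost is a classical problem.

### 1.2. The cautious design problem

When $\vartheta$ is unknown, the data up to time $t$ determine a posterior distribution $\mathscr P_t$. A cautious controller minimizes the *risk*

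$$E_{\mathscr P_t}[J(\cdot,\gamma)]. \tag{1}$$

If only stability is required, (1) is the probability of instability studied in [19]. It is also the limit, as $\beta\to0$, of the average of the rescaled LQG cost $\beta J'/(1+\beta J')$ used by Campi and Prandini [8].

Building on [21], Campi and Prandini replace the expectation by a sample mean and bound the number of samples required. They leave open how to minimize that mean [8, Section 8]: it is not convex, and random search deteriorates with the dimension. Even asking whether the sample mean can be zero is a simultaneous stabilization problem, which is not rationally decidable for three plants [5].

Later work has improved the sample bounds [1] and studied the statistical efficiency of average-cost design [9]. Gradient methods have been analyzed under bounds on the heterogeneity of the plants [10]. Another approach replaces the specification by a convex sufficient condition, such as a common Lyapunov function, and applies scenario or chance-constrained optimization [7,14,16,22], or minimizes a convex bound on the cost [20]. This certifies the controller that is found, but does not say how much safer another controller could have been. To our knowledge, no earlier result bounds the risk of a convex design in terms of the least risk over all linear time-invariant controllers.

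Worst-case design is better understood. Rantzer and Megretski [18] showed that, for a *convex* set of scalar plants, robust synthesis is exactly a convex problem (see also [11]). Their theorem does not apply to (1), because the set of plants served by a controller need not be convex or even connected.

### 1.3. Convexity in probability

We show that log-concavity of $\mathscr P_t$ links the two theories. If a controller has small risk, then it meets a slightly relaxed specification on a whole convex set of high probability (Theorem 1). Every reliable probabilistic design is therefore close to a worst-case design for some convex set.

That set depends on the unknown optimal controller, but there is no need to find it. Its existence implies that an explicit convex cost can replace $J$ in the algorithm of [8], at the price of a factor that depends only on the relaxation (Theorems 2 and 3). The guarantee resembles those for hinge-loss learning of halfspaces under log-concave distributions [3], although the proof is different.

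Section 2 defines specifications and risk. Section 3 proves the convexity theorem, and Section 4 derives the algorithm. Section 5 shows that the posterior remains log-concave in closed loop when prior and noise are log-concave. Section 6 treats Gaussian posteriors, and Section 7 discusses sharpness and limitations. Two technical proofs are given in the appendices.

## 2. Specification and risk notions

Throughout, $z$ is the unit delay, so a polynomial is stable if it has no zero in $|z|\le1$. Vector norms are Euclidean, $x_-=\max(-x,0)$, and $c,c_0,c_1,\dots$ are positive absolute constants.

The plant is

$$A_\vartheta(z)y_t=B_\vartheta(z)u_t+e_t,\qquad A_\vartheta=1-\sum_{i=1}^{n_a}a_iz^i,\qquad B_\vartheta=\sum_{i=1}^{n_b}b_iz^i, \tag{2}$$

with $n_a,n_b\ge1$. The vector $\vartheta\in\mathbb R^d$, $d=n_a+n_b$, collects the coefficients, and $n=\max(n_a,n_b)$.

A *controller* is a pair $\gamma=(C,D)^{\rm T}$ of real polynomials of any degree with $C(0)\ne0$, acting through $Cu_t=Dy_t$. The map from $e$ to $(y,u)$ is $\gamma/\chi_\vartheta$, where

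$$\chi_\vartheta=A_\vartheta C-B_\vartheta D .$$

Note that $\chi_\vartheta$ is affine in $\vartheta$ and that $\chi_\vartheta(0)=C(0)$.

**Definition 1.** Let $\varrho>0$, and let $\Pi$ be a real polynomial matrix with two columns and degree at most $n$. The controller $\gamma$ *meets the specification* $(\varrho,\Pi)$ for $\vartheta$ if

$$|\chi_\vartheta(z)|>\|\Pi(z)\gamma(z)\|\qquad\text{for all }|z|\le\varrho .$$

Thus $(1,0)$ is stability, and $(\varrho,0)$ requires closed-loop poles of modulus less than $1/\varrho$. The specification $(1,g^{-1}I)$ requires stability and an $H_\infty$ gain below $g$ from $e$ to $(y,u)$. Other choices of $\Pi$ introduce frequency weights.

**Definition 2.** The *risk* $R(\gamma;\varrho,\Pi)$ under a distribution $\mathscr P$ is the probability that $\gamma$ does not meet $(\varrho,\Pi)$. Its infimum over all controllers is $R^*(\varrho,\Pi)$.

**Assumption 1.** $\mathscr P$ has a log-concave density on $\mathbb R^d$.

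We use three standard facts [15, Section 5].

- **(F1)** Log-concavity is preserved by marginalization and by conditioning on a convex set. A real log-concave variable has a log-concave distribution function.
- **(F2)** A real log-concave variable $X$ satisfies $\Pr\{X\le EX\}\ge1/{\rm e}$.
- **(F3)** A log-concave density on $\mathbb R^2$ with zero mean and identity covariance is at least $2^{-16}$ on the disc $\|x\|\le1/9$.

## 3. Convexity properties of the risk

The main step is to show that a controller which fails on the mean plant fails a slightly tighter specification with substantial probability. The controller has arbitrary order, so no bound on the sensitivity of its closed-loop poles is available. We use analyticity instead, first on a segment of plants, then on a square, and then in $\mathbb R^d$.

### 3.1. Segments and squares

Let $\mathbb D$ be the open unit disc. The integral in the next proof is a signed variant of the one used by Pommerenke [17] for the analytic capacity of subsets of a line.

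**Lemma 1.** *Let $f,\psi$ be analytic in $\mathbb D$, with $f(0)\ne0$, $\psi(0)=0$ and $f(w)=0$ for some $w\in\mathbb D$. The set of $\tau\in[-1,1]$ for which $f+\tau\psi$ has a zero in $\mathbb D$ has length at least $2(1-|w|)/(1+|w|)$.*

**Proof.** Call this length $\xi$, and let $S$ be the complementary subset of $[-1,1]$. By Hurwitz's theorem $S$ is compact, and $0\notin S$. We may suppose $S\ne\emptyset$, so that $\psi(w)\ne0$. The function

$$\Phi(z)=-\frac12\int_S\operatorname{sgn}(\tau)\,\frac{\psi(z)}{f(z)+\tau\psi(z)}\,{\rm d}\tau$$

is analytic in $\mathbb D$, and $\Phi(0)=0$. Where $\psi\ne0$, the fraction is $1/(\tau+f/\psi)$, and the modulus of its imaginary part has integral at most $\pi$. Hence $|\operatorname{Im}\Phi|\le\pi/2$, and ${\rm e}^\Phi$ has nonnegative real part. Harnack's inequality gives

$$\frac{1-|w|}{1+|w|}\le {\rm e}^{\Phi(w)}=\exp\Big(-\frac12\int_S\frac{{\rm d}\tau}{|\tau|}\Big)\le\exp\Big(-\int_{\xi/2}^1\frac{{\rm d}\tau}{\tau}\Big)=\frac\xi2 .\qquad\square$$

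**Lemma 2.** *Let $0<\eta\le1$ and $f_x=f_0+x_1f_1+x_2f_2$, where the $f_i$ are analytic in $\mathbb D$, $f_0(0)\ne0$ and $f_1(0)=f_2(0)=0$. Suppose that $f_0(w)=0$ with $|w|\le1/(1+\eta)$. Then the set $U$ of $x\in[-1,1]^2$ for which $f_x$ has a zero in $\mathbb D$ has area at least $\eta/12$.*

**Proof.** Fix $0<\tau<1/2$. As in the edge theorem [4], some $x$ on the boundary of $[-\tau,\tau]^2$ gives a zero of $f_x$ in $|z|\le|w|$. Otherwise the winding number of $x\mapsto f_x(z)$ along this boundary would be the same at $z=0$ and at $z=w$. At $z=0$ the map is constant, so that number is zero. At $z=w$ it is real-linear and nonzero on the boundary, hence invertible, so that number is $\pm1$.

Apply Lemma 1 to the segment of length one that is centered at this $x$ and parallel to its side of the square. It shows that one of the four lines $x_1=\pm\tau$, $x_2=\pm\tau$ meets $U$ in length at least $\eta/(2+\eta)\ge\eta/3$. Summing over the four lines and integrating in $\tau$ gives $2\operatorname{area}(U)\ge\eta/6$. $\square$

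### 3.2. The mean plant

The next lemma reduces the problem to a plane, with no loss depending on $d$. Its proof, in Appendix A, uses Knothe's coupling [12].

**Lemma 3.** *Let $\mathscr P$ have a log-concave density on $\mathbb R^2\times\mathbb R^{d-2}$. Suppose that its marginal density on $\mathbb R^2$ is at least $\nu>0$ at the vertices of a triangle $T$. Then, for every Borel set $U$,*

$$\mathscr P(U)\ge\nu\,\inf_Y\ \operatorname{area}\{x\in T:(x,Y(x))\in U\},$$

*where the infimum is over affine maps $Y:\mathbb R^2\to\mathbb R^{d-2}$.*

**Proposition 1.** *Let Assumption 1 hold and let $0<\eta\le1$. If $\gamma$ does not meet $(\varrho,\Pi)$ for the mean $\bar\vartheta$ of $\mathscr P$, then $R(\gamma;(1+\eta)\varrho,\Pi)\ge c_0\eta$.*

**Proof.** There is a constant complex row vector $\Delta$, with $\|\Delta\|\le1$, such that $\chi_{\bar\vartheta}+\Delta\Pi\gamma$ vanishes somewhere in $|z|\le\varrho$. Put

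$$f_\vartheta(z)=(\chi_\vartheta+\Delta\Pi\gamma)\big((1+\eta)\varrho z\big).$$

Then $f_{\bar\vartheta}(w)=0$ for some $|w|\le1/(1+\eta)$. The tighter specification fails on the set $U$ of $\vartheta$ for which $f_\vartheta$ has a zero in $\mathbb D$. The number $f_\vartheta(0)$ does not depend on $\vartheta$. If it is zero, the risk is one, so assume that it is nonzero.

The real and imaginary parts of $f_\vartheta(w)$ are affine functions of $\vartheta$ with zero mean. We can therefore choose affine coordinates $(x,y)\in\mathbb R^2\times\mathbb R^{d-2}$ in which $x$ has zero mean and identity covariance, and $f_\vartheta(w)$ is a linear function of $x$ alone.

Let $T$ be an equilateral triangle inscribed in $\|x\|=1/9$. It contains the square $[-1/26,1/26]^2$. For every affine $Y$, the family $f_{(x,Y(x))}$ satisfies the hypotheses of Lemma 2 on this square, after rescaling. By (F3) and Lemma 3,

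$$\mathscr P(U)\ge2^{-16}\,26^{-2}\,\eta/12 .\qquad\square$$

### 3.3. A convex set of high probability

**Theorem 1.** *Let Assumption 1 hold and let $0<\eta\le1$. For every controller $\gamma$ and specification $(\varrho,\Pi)$, there is an open convex set $Q$ such that $\gamma$ meets $(\varrho,\Pi)$ for every $\vartheta\in Q$, and*

$$\mathscr P(Q)\ge1-\frac{c_1}{\eta}\,R(\gamma;(1+\eta)\varrho,\Pi). \tag{3}$$

**Proof.** Let $U$ be the set on which $((1+\eta)\varrho,\Pi)$ fails. Put $\lambda=c_0\eta/2$ and $c_1=2/c_0$. If $\mathscr P(U)\ge\lambda$, take $Q=\emptyset$. Otherwise, maximize

$$\Psi(S)=\mathscr P(S)-\lambda^{-1}\mathscr P(S\cap U)$$

over the closed convex subsets $S$ of the support of $\mathscr P$. A maximizer exists: by Blaschke's selection theorem on increasing balls, every sequence of such sets has a subsequence whose indicators converge almost everywhere to the indicator of such a set.

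Let $S$ be a maximizer and $Q$ its interior. Comparison with the whole support gives

$$\mathscr P(Q)=\mathscr P(S)\ge\Psi(S)\ge1-\mathscr P(U)/\lambda,$$

which is (3). If $H$ is an open halfspace or the whole space, comparison with $S\setminus H$ gives

$$\mathscr P(S\cap H\cap U)\le\lambda\,\mathscr P(S\cap H). \tag{4}$$

Every $\vartheta_0\in Q$ is the conditional mean of some set $S\cap H$. This fact is familiar from zonoid depth [13], and is seen as follows. The convex function

$$\xi\mapsto\int_S\max\{1+\xi^{\rm T}(\vartheta-\vartheta_0),0\}\,{\rm d}\mathscr P$$

is differentiable, because hyperplanes have probability zero. It tends to infinity with $\|\xi\|$, because the density is positive near $\vartheta_0$. At a minimizer its gradient vanishes, that is,

$$\int_{S\cap H}(\vartheta-\vartheta_0)\,{\rm d}\mathscr P=0,\qquad H=\{\vartheta:1+\xi^{\rm T}(\vartheta-\vartheta_0)>0\}.$$

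The set $S\cap H$ contains a neighborhood of $\vartheta_0$. Hence $\mathscr P(\cdot\mid S\cap H)$ satisfies Assumption 1 and has mean $\vartheta_0$. By (4), it gives $U$ probability at most $\lambda<c_0\eta$. Proposition 1 shows that $\gamma$ meets $(\varrho,\Pi)$ for $\vartheta_0$. $\square$

The theorem leaves the controller unchanged. It therefore also applies within any restricted class, such as controllers of fixed order.

## 4. A convex randomized algorithm for cautious control

### 4.1. A convex average cost

Fix $\Pi$ and $0<\eta\le1$. Set

$$s=\frac\eta{10},\qquad N=\Big\lceil\frac{c_2\,n}{\eta}\ln\frac{2n}{\eta}\Big\rceil,\qquad L=2(N+n)+1,$$

where $c_2$ is sufficiently large. Let $\omega_j=2\pi j/L$ and $z_j={\rm e}^{s+{\rm i}\omega_j}$, for $j=1,\dots,L$. For $\gamma$ of degree at most $N$, define

$$\ell_j(\vartheta,\gamma)=\operatorname{Re}\chi_\vartheta(z_j)-\|\Pi(z_j)\gamma(z_j)\|,\qquad J_{\rm c}(\vartheta,\gamma)=\frac1L\sum_{j=1}^L\ell_j(\vartheta,\gamma)_- . \tag{5}$$

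The mean of the $\ell_j$ does not depend on $\vartheta$:

$$\bar\ell(\gamma)=\frac1L\sum_j\ell_j(\vartheta,\gamma)=C(0)-\frac1L\sum_j\|\Pi(z_j)\gamma(z_j)\| .$$

The feasible controller set is

$$\Gamma=\{\gamma:\ \deg\gamma\le N,\ \bar\ell(\gamma)\ge1\}.$$

Both $\Gamma$ and $J_{\rm c}(\vartheta,\cdot)$ are convex in the coefficients of $\gamma$.

The following lemma is the convex parameterization of [18], together with a degree bound that does not depend on the set of plants. It is proved in Appendix B.

**Lemma 4.** *Let $Q\subset\mathbb R^d$ be compact and convex, with nonempty interior. Suppose that one controller meets $({\rm e}^{4s},(1+\eta)\Pi)$ for all $\vartheta\in Q$. Then some $\gamma\in\Gamma$ has $\bar\ell(\gamma)=1$ and $\ell_j(\vartheta,\gamma)>0$ for all $j$ and all $\vartheta\in Q$.*

**Lemma 5.** *Let Assumption 1 hold. Suppose that $\gamma\in\Gamma$, $\bar\ell(\gamma)=1$, and $\mathscr P\{\ell_j<0\}\le\alpha\le1/8$ for every $j$. Then*

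$$E_{\mathscr P}[J_{\rm c}(\cdot,\gamma)]\le\alpha,\qquad E_{\mathscr P}[{\rm e}^{J_{\rm c}(\cdot,\gamma)/2}]\le1+\alpha. \tag{6}$$

**Proof.** Each $\ell_j$ is affine in $\vartheta$. Let $\mu_j$ be its mean. If $\ell_j$ is constant, it is nonnegative and contributes nothing to $J_{\rm c}$. Otherwise its distribution function $F$ is log-concave, with $F(0)\le\alpha$ and $F(\mu_j)\ge1/{\rm e}$. Thus $\mu_j>0$ and, for $x\ge0$,

$$F(-x\mu_j)\le F(0)^{1+x}F(\mu_j)^{-x}\le\alpha({\rm e}\alpha)^x\le\alpha{\rm e}^{-x}.$$

Integrating, $X_j=(\ell_j)_-/\mu_j$ satisfies $EX_j\le\alpha$ and $E{\rm e}^{X_j/2}\le1+\alpha$. Put $X_j=0$ when $\ell_j$ is constant. Then $J_{\rm c}=\sum_j(\mu_j/L)X_j$ is a convex combination, and Jensen's inequality gives (6). $\square$

We compare with the best controller, of any order, for the tightened specification. Write

$$R^+=R^*\big(1+\eta,(1+\eta)\Pi\big).$$

**Theorem 2.** *Let Assumption 1 hold.*

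*(a) Every $\gamma\in\Gamma$ satisfies $R(\gamma;1,\Pi)\le1200\,\eta^{-2}E_{\mathscr P}[J_{\rm c}(\cdot,\gamma)]$.*

*(b) If $10c_1R^+/\eta<\alpha\le1/8$, then some $\gamma\in\Gamma$ satisfies (6).*

**Proof.** (a) Consider the truncated Poisson kernel

$$K(\omega)=\sum_{|k|\le N+n}{\rm e}^{-s|k|}{\rm e}^{{\rm i}k\omega}.$$

The full kernel lies between $\tanh(s/2)$ and $\coth(s/2)$. The omitted terms sum in modulus to at most $2{\rm e}^{-s(N+n)}/s\le s/6$. Hence $s/4\le K\le3/s$.

Every polynomial $f$ of degree at most $N+n$ satisfies

$$f({\rm e}^{{\rm i}\omega})=\frac1L\sum_jK(\omega-\omega_j)f(z_j).$$

Apply this to $\chi_\vartheta$ and to $\Pi\gamma$. The positive parts of the $\ell_j$ have mean at least one, so at $z={\rm e}^{{\rm i}\omega}$,

$$\operatorname{Re}\chi_\vartheta-\|\Pi\gamma\|\ \ge\ \frac1L\sum_jK(\omega-\omega_j)\ell_j\ \ge\ \frac s4-\frac3s\,J_{\rm c}(\vartheta,\gamma).$$

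The left side is superharmonic. If it is positive on the circle, it is positive on the disc. Therefore

$$\gamma\text{ fails }(1,\Pi)\text{ for }\vartheta\quad\Longrightarrow\quad J_{\rm c}(\vartheta,\gamma)\ge\frac{s^2}{12}=\frac{\eta^2}{1200}. \tag{7}$$

Markov's inequality proves (a).

(b) Choose a controller whose risk $R$ for the tightened specification satisfies $c_1R/s<\alpha$. Since $(1+s){\rm e}^{4s}\le1+\eta$, Theorem 1 with relaxation $s$ gives an open convex set, of probability greater than $1-\alpha$, on which it meets $({\rm e}^{4s},(1+\eta)\Pi)$. Take a compact convex subset of probability at least $1-\alpha$, and apply Lemmas 4 and 5. $\square$

### 4.2. The algorithm

**Algorithm 1.** Fix $\eta\in(0,1]$ and $\varepsilon,\delta\in(0,1)$. At time $t$:

1. update the posterior $\mathscr P_t$;
2. draw independent parameters $\vartheta_1,\dots,\vartheta_M$ from $\mathscr P_t$, where
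$$M\ge\frac{c_3}{\varepsilon}\Big[N\ln\frac{2N}{\varepsilon}+\frac1{\eta^2}\ln\frac2\delta\Big];$$
3. find $\gamma_t\in\Gamma$ that minimizes $M^{-1}\sum_iJ_{\rm c}(\vartheta_i,\gamma)$ to within $10^{-4}\varepsilon\eta^2$ (if $\Gamma$ is empty, choose any controller);
4. use $\gamma_t$ to compute the input.

Step 3 is a second-order cone program with $O(MN)$ variables and constraints. When $\Pi=0$, it is a linear program.

**Theorem 3.** *Suppose that $\mathscr P=\mathscr P_t$ satisfies Assumption 1, and that $c_3$ is sufficiently large. With probability at least $1-\delta$ over the draws,*

$$R(\gamma_t;1,\Pi)\le c_4\,\eta^{-3}R^++\varepsilon. \tag{8}$$

**Proof.** Take $c_4=48000\,c_1$. If $10c_1R^+/\eta\ge1/8$, the claim is trivial. Otherwise, choose $\alpha$ as in Theorem 2(b), with $\alpha\le10c_1R^+/\eta+10^{-5}\varepsilon\eta^2$. Apply Markov's inequality to $\exp(\frac12\sum_iJ_{\rm c}(\vartheta_i,\gamma))$ for a controller satisfying (6). With probability at least $1-\delta/2$, this gives

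$$\frac1M\sum_iJ_{\rm c}(\vartheta_i,\gamma_t)\le2\alpha+\frac2M\ln\frac2\delta+10^{-4}\varepsilon\eta^2. \tag{9}$$

Let $U_\gamma=\{\vartheta:J_{\rm c}(\vartheta,\gamma)\ge\eta^2/1200\}$. We bound the number $\mathscr S(m)$ of subsets that these sets can cut from $m$ points. Treat the $L$ numbers $\|\Pi(z_j)\gamma(z_j)\|$ as additional free parameters. Each $\ell_j$ is then linear in $q=2N+2+L$ parameters. By Sauer's lemma, the $Lm$ conditions $\ell_j<0$ have at most $(Lm+1)^q$ patterns. Within one pattern, the $m$ values of $J_{\rm c}$ are linear in the parameters, and thresholding them gives at most $(m+1)^q$ patterns. Thus $\mathscr S(m)\le(Lm+1)^{2q}$.

Let $\hat{\mathscr P}$ be the empirical distribution. The relative deviation inequality [2] states that

$$\mathscr P(U_\gamma)\le\hat{\mathscr P}(U_\gamma)+x\sqrt{\mathscr P(U_\gamma)}\qquad\text{for all }\gamma,$$

except with probability at most $4\mathscr S(2M){\rm e}^{-Mx^2/4}$. Hence, with probability at least $1-\delta/2$,

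$$\mathscr P(U_{\gamma_t})\le2\hat{\mathscr P}(U_{\gamma_t})+\frac4M\Big[2q\ln(2LM+1)+\ln\frac8\delta\Big]. \tag{10}$$

By (7), the risk is at most $\mathscr P(U_{\gamma_t})$. Moreover, $\hat{\mathscr P}(U_{\gamma_t})$ is at most $1200\eta^{-2}$ times the left side of (9). Substituting in (10), and using $q\le9N$ and the bound on $M$, gives (8). $\square$

## 5. Updating $\mathscr P_t$

For non-Gaussian noise, [8, Section 4] suggests an asymptotic Gaussian approximation of $\mathscr P_t$. Under log-concavity, the results above apply to the exact posterior at every time.

Suppose that the prior has a log-concave density $p_0$, and that the $e_k$ are independent of each other and of $\vartheta$, with a known log-concave density $p_e$. This includes Gaussian, Laplace and uniform noise. Suppose also that the initial conditions are known, and that the input depends only on past observations and independent randomization. The posterior density is then proportional to

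$$p_0(\vartheta)\prod_{k\le t}p_e\big(A_\vartheta(z)y_k-B_\vartheta(z)u_k\big).$$

Each factor is log-concave in $\vartheta$. Thus Assumption 1 holds without any excitation or stability condition. Approximate draws can be generated by the methods of [15]. A total variation error $\tau$ per independent draw lowers the confidence in Theorem 3 by at most $M\tau$.

**Corollary 1.** *In this setting, let the true plant be drawn from the prior, and let $\tilde\gamma_t$ be any controller chosen from the data available at time $t$. Then*

$$\Pr\{\gamma_t\text{ fails }(1,\Pi)\}\le c_4\eta^{-3}\Pr\{\tilde\gamma_t\text{ fails }(1+\eta,(1+\eta)\Pi)\}+\varepsilon+\delta,$$

*where both failures refer to the true plant.*

**Proof.** Given the data, the conditional failure probability of $\tilde\gamma_t$ is at least $R^+$. Apply (8) and average over the data. $\square$

## 6. Application example: stabilization under a Gaussian posterior

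Let $\mathscr P$ be Gaussian with mean $\hat\vartheta$ and covariance $V>0$, as given by the Kalman filter in [8], and let $\Pi=0$. We now remove both the tightening and the sampling. Put

$$\mathscr E_r=\{\vartheta:\|V^{-1/2}(\vartheta-\hat\vartheta)\|\le r\}.$$

Let $r(\varrho)$ be the supremum of the $r$ for which one controller meets $(\varrho,0)$ on all of $\mathscr E_r$, with $r(\varrho)=0$ if there is none. Then $r^*=r(1)$ is the optimal worst-case stability radius.

Let $\Lambda$ be the diagonal matrix that multiplies $a_i$ and $b_i$ by $i$, and set

$$h=\max\{\|V^{-1/2}\Lambda\hat\vartheta\|,\ \|V^{-1/2}\Lambda V^{1/2}\|\}\ \ge1,$$

using the operator norm. Let $G(r)$ be the probability that a standard normal variable exceeds $r$. Finally, consider the feasibility problem

$$\deg\gamma\le N,\qquad C(0)=1,\qquad \ell_j(\hat\vartheta,\gamma)\ge r\,\|V^{1/2}\nabla_\vartheta\ell_j(\hat\vartheta,\gamma)\|,\quad j=1,\dots,L. \tag{11}$$

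Its $L$ second-order cone constraints say that each $\ell_j$ is nonnegative on $\mathscr E_r$.

**Theorem 4.** *In this Gaussian setting, let $0<\eta\le1/[h(1+r^*)^2]$. Then*

$$c_5\,\eta\,G(r^*)\le R^*(1,0)\le c_6\,\eta^{-2}G(r^*). \tag{12}$$

*If $r^*\ge2$, problem (11) is feasible for $r=r^*-2/(1+r^*)$, and every solution for this or a larger $r$ satisfies*

$$R(\gamma;1,0)\le c_7\,\eta^{-3}R^*(1,0). \tag{13}$$

**Proof.** The controller $\gamma(z)$ meets $(\varrho,0)$ for $\vartheta$ if and only if $\gamma({\rm e}^\tau z)$ meets $({\rm e}^{-\tau}\varrho,0)$ for ${\rm e}^{\tau\Lambda}\vartheta$. The vector $x(\tau)=V^{-1/2}({\rm e}^{\tau\Lambda}\vartheta-\hat\vartheta)$ satisfies $\|\dot x\|\le h(1+\|x\|)$. By Gronwall's inequality, the map ${\rm e}^{\tau\Lambda}$ and its inverse change $1+\|x\|$ by a factor of at most ${\rm e}^{h|\tau|}$. Consequently,

$${\rm e}^{-h|\tau|}(1+r^*)\le1+r({\rm e}^\tau)\le{\rm e}^{h|\tau|}(1+r^*).$$

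The bound on $\eta$ now gives

$$r(1+\eta)\ge r^*-\frac1{1+r^*},\qquad r\Big(\frac1{1+\eta}\Big)\le r^*+\frac2{1+r^*}. \tag{14}$$

Since $|(\ln G)'(r)|\le1+|r|$, changing $r^*$ by at most $2/(1+r^*)$ changes $G$ by at most an absolute factor.

Let a controller have risk $R$ for $(1,0)$, and let $Q$ be given by Theorem 1 with $\varrho=1/(1+\eta)$. If $r>r(\varrho)$, some point of $\mathscr E_r$ lies outside $Q$. Then $Q$ lies in a halfspace whose boundary passes through that point, so $\mathscr P(Q)\le1-G(r)$. Thus $c_1R/\eta\ge G(r)$, and (14) gives the lower bound in (12).

The upper bound is trivial if $r^*<2$. Otherwise, put $r=r^*-2/(1+r^*)$. Then $4/3\le r<r(1+\eta)$, so Lemma 4 applies to $\mathscr E_r$ and (11) is feasible. Every solution has $\mathscr P\{\ell_j<0\}\le G(r)<1/8$ for each $j$. By Lemma 5 and Theorem 2(a), its risk is at most $1200\eta^{-2}G(r)$. This proves the upper bound in (12). Combining it with the lower bound gives (13). $\square$

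To use the theorem, one needs only an upper bound on $r^*$. The distance, in the norm defining $\mathscr E_r$, from $\hat\vartheta$ to the unstabilizable plant $A=1-z$, $B=0$ is such a bound. It gives an admissible $\eta$ with $1/\eta$ polynomial in $n$, $\|\hat\vartheta\|$, $\|V\|$ and $\|V^{-1}\|$. A suitable $r$ is then found by bisection.

Taking the largest admissible $\eta$ in (12) gives

$$\Big|\ln\frac1{R^*(1,0)}-\frac{(r^*)^2}{2}\Big|\le c\,\ln\big(h(2+r^*)\big).$$

Thus the worst-case radius determines the least probability of instability up to polynomial factors. If $V$ is replaced by $V/k$ with the mean fixed, the logarithm of that probability is $-k(r^*)^2/2+O(\ln k)$, and the convex design has the same exponent.

Identification for robust control commonly works with an ellipsoid that contains the plant with high probability (see, e.g., [6]). Its squared radius must be at least of order $d$. By Theorem 4, a squared radius of $2\ln(1/\delta)$, up to the logarithmic correction above, is both necessary and sufficient for risk $\delta$.

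## 7. Discussion and open problems

### 7.1. Sharpness of Theorem 1

**Proposition 2.** *Let $\Pi=0$ and let the controller be $u=0$.*

*(a) For every $0<\eta<1/80$ there are a model order and a distribution satisfying Assumption 1 such that the risk for $(1,0)$ is at most $40\eta$, while every convex set on which $(1/(1+\eta),0)$ is met has probability at most $1/2$.*

*(b) There is a density, not log-concave, for which the risk for $(1,0)$ is zero, while every convex set on which $(1/2,0)$ is met has probability at most $1/2$.*

**Proof.** (a) Put $a=40\eta$, and let $\Omega$ be the Riemann sphere with $[-1,-a]\cup[a,1]$ removed. Let $F:\mathbb D\to\Omega$ be a universal covering with a pole of real residue at zero. By symmetry, $F(\bar z)=\overline{F(z)}$.

Normalize the hyperbolic distance from $0$ to $w\in\mathbb D$ as $\ln[(1+|w|)/(1-|w|)]$. The map $(z+1/z)/2$ shows that the distance in $\Omega$ from $\infty$ to ${\rm i}a/2$ is at most $\ln(6/a)$. Since $\Omega$ contains the open disc of radius $a$, the distance from ${\rm i}a/2$ to $0$ is at most $\ln3$. Hence $F$ has a zero of modulus at most $1-a/18$.

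By Weierstrass's theorem, $F=-f/\psi$, where $f,\psi$ are analytic, have real coefficients and no common zeros, and satisfy $f(0)=1$, $\psi(0)=0$. Replace $z$ by $(1-a/36)z$ and truncate the Taylor series at a high degree. We obtain polynomials $A_\tau=f+\tau\psi$ that are stable for $a\le|\tau|\le1$, while $A_0$ has a zero in $|z|<1/(1+\eta)$.

Both properties persist under small perturbations. Take the uniform distribution on a thin cylinder in $\mathbb R^d$ around the segment $|\tau|\le1$. The risk is at most $a$. The relaxed specification fails on the central cross-section, and a convex set avoiding that cross-section meets only one half of the cylinder.

(b) The polynomials $(1\pm z/2)^7$ are stable, but their mean vanishes at $2{\rm i}\tan(\pi/14)$, which has modulus less than $1/2$. Put half the mass uniformly on a small parameter ball around each. A convex set meeting both balls contains a plant that fails $(1/2,0)$. $\square$

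Thus the order $1/\eta$ in (3) is optimal, and log-concavity cannot simply be dropped.

### 7.2. Limitations

The constants are large and have not been optimized. The bound (8) is informative only when the optimal risk is small compared with $\eta^3$. The computed controller has order up to $N$, which exceeds the plant order.

As in [8], the criterion evaluates each controller as if it remained in the loop. We make no claim about the time-varying loop obtained by changing controllers, or about self-tuning. Finally, a gain bound implies a bound on the LQG cost, but we do not approximate the minimum of the average LQG cost for a fixed $\beta>0$.

## 8. Conclusions

For scalar ARX plants with log-concave uncertainty, a controller of small risk meets a slightly relaxed specification on a convex set of high probability. As a result, convex optimization gives a cautious design with a guarantee relative to all linear time-invariant controllers. The following questions remain:

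- whether the factor $\eta^{-3}$ in the algorithm can be reduced to the factor $\eta^{-1}$ of Theorem 1;
- whether a convex design has a comparable guarantee for the average LQG cost;
- whether the convex sets of Theorem 1 lead to small controller covers of the kind proposed in [8, Section 8.2].

## Appendix A. Proof of Lemma 3

Let $k=d-2$. For $k=0$ the claim follows directly from log-concavity, so let $k\ge1$. Write $p_j(x,y_1,\dots,y_j)$, $0\le j\le k$, for the successive marginal densities, and $v_1,v_2,v_3$ for the vertices of $T$.

For $\xi\in(0,1)^k$, define $Y^i(\xi)$ one coordinate at a time: $Y^i_j$ is the $\xi_j$-quantile of the density proportional to $p_j(v_i,Y^i_1,\dots,Y^i_{j-1},\cdot)$. Put $p_j^i=p_j(v_i,Y^i_1,\dots,Y^i_j)$. A log-concave density on the line is positive and continuous inside its support. Thus $Y^i_j$ is increasing and continuously differentiable in $\xi_j$, with derivative $p^i_{j-1}/p^i_j$.

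For $x=\sum_i\lambda_iv_i\in T$, in barycentric coordinates, set $Y_\xi(x)=\sum_i\lambda_iY^i(\xi)$. This is affine in $x$, and its $j$th coordinate depends only on $\xi_1,\dots,\xi_j$. The arithmetic–geometric mean inequality and log-concavity give

$$\prod_{j=1}^k\frac{\partial (Y_\xi(x))_j}{\partial\xi_j}\ \ge\ \prod_{i=1}^3\Big(\frac{p_0^i}{p_k^i}\Big)^{\lambda_i}\ \ge\ \frac{\nu}{p_k(x,Y_\xi(x))}.$$

Changing variables one coordinate at a time, we obtain

$$\int 1_U(x,y)\,p_k(x,y)\,{\rm d}y\ \ge\ \nu\int_{(0,1)^k}1_U(x,Y_\xi(x))\,{\rm d}\xi .$$

Integrate over $x\in T$ and exchange the integrals. $\square$

## Appendix B. Proof of Lemma 4

Write $\Pi^+=(1+\eta)\Pi$. Let $\gamma$ be the given controller, with its sign chosen so that $C(0)>0$.

*Step 1: a common multiplier.* This is the argument of [18]. For $|z|\le{\rm e}^{4s}$, the set

$$S(z)=\{\chi_\vartheta(z)+\zeta:\ \vartheta\in Q,\ |\zeta|\le\|\Pi^+(z)\gamma(z)\|\}$$

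is compact and convex, excludes zero, and varies continuously with $z$. Its point $v(z)$ nearest to zero is continuous, with $v(0)>0$ and $v(\bar z)=\overline{v(z)}$. Hence $v$ has a continuous argument $\varphi$ on the disc, with $\varphi(\bar z)=-\varphi(z)$. Moreover, $\operatorname{Re}({\rm e}^{-{\rm i}\varphi(z)}w)\ge|v(z)|>0$ for all $w\in S(z)$.

On the boundary circle, approximate $\varphi$ uniformly by a sine polynomial, that is, by $\operatorname{Im}P$ for a real polynomial $P$. Then approximate ${\rm e}^{-P}$ by a real polynomial $m$. If the approximations are close enough, $\operatorname{Re}(m(z)w)>0$ for $w\in S(z)$ on that circle. Replace $\gamma$ by $m\gamma$. By superharmonicity,

$$\operatorname{Re}\chi_\vartheta(z)>\|\Pi^+(z)\gamma(z)\|,\qquad|z|\le{\rm e}^{4s},\quad\vartheta\in Q. \tag{B.1}$$

Rescale so that $C(0)=1$. Harnack's inequality gives $\operatorname{Re}\chi_\vartheta\ge\tanh(3s/2)\ge s$ on $|z|\le{\rm e}^s$. On that disc, for $\vartheta\in Q$,

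$$\operatorname{Re}\chi_\vartheta-\|\Pi\gamma\|\ge\frac{\eta}{1+\eta}\operatorname{Re}\chi_\vartheta\ge5s^2. \tag{B.2}$$

*Step 2: reducing the degree.* Let $\mathscr X$ be the compact set of polynomial rows

$$X=(A_\vartheta,-B_\vartheta)+\Delta\Pi^+,\qquad\vartheta\in Q,\quad\|\Delta\|\le1,$$

with $\Delta$ a constant complex row. By (B.1), $X\gamma$ has positive real part on $|z|\le{\rm e}^{4s}$, and $|X\gamma(0)|\le2$. The growth bound for functions of positive real part gives $|X\gamma|\le2\coth(s/2)\le6/s$ on $|z|\le{\rm e}^{3s}$.

Among the $2\times2$ matrices $Z$ with rows in $\mathscr X$, choose one that maximizes

$$\mu=\max_{|z|\le{\rm e}^s}|W(z)|,\qquad W=\det Z .$$

Here $\mu>0$, because $Q$ contains two plants with the same $A$ and different $B$.

The polynomial $W$ has at most $2n$ zeros. Hence some $\tau\in[{\rm e}^{2s},{\rm e}^{3s}]$ is at distance at least $s/(5n)$ from the modulus of every zero. For a zero $a$, $|\zeta|=\tau$ and $|z|\le{\rm e}^s$, we have $|z-a|/|\zeta-a|\le1+15n/s\le16n/s$. Therefore

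$$|W(\zeta)|\ge\mu\Big(\frac{s}{16n}\Big)^{2n},\qquad|\zeta|=\tau .$$

Put $k=N-n$ and, for $|z|<\tau$,

$$H(z)=\operatorname{adj}Z(z)\ \frac1{2\pi{\rm i}}\oint_{|\zeta|=\tau}\Big(\frac z\zeta\Big)^k\frac{Z(\zeta)\gamma(\zeta)}{W(\zeta)}\,\frac{{\rm d}\zeta}{\zeta-z}.$$

Cauchy's formula gives

$$\gamma(z)-H(z)=\frac1{2\pi{\rm i}}\oint_{|\zeta|=\tau}\Big[I-\Big(\frac z\zeta\Big)^k\frac{\operatorname{adj}Z(z)\,Z(\zeta)}{W(\zeta)}\Big]\frac{\gamma(\zeta)\,{\rm d}\zeta}{\zeta-z}.$$

The bracket is a polynomial in $z$ of degree at most $N$ that vanishes at $z=\zeta$. Thus $\gamma-H$ is a polynomial of degree less than $N$.

For $X\in\mathscr X$, both entries of $X\operatorname{adj}Z$ are determinants of two rows of $\mathscr X$. By maximality, they are bounded by $\mu$ on $|z|\le{\rm e}^s$. Since $\tau/(\tau-{\rm e}^s)\le2/s$, on that disc

$$|XH|\le24\,s^{-2}\,{\rm e}^{-sk}\Big(\frac{16n}{s}\Big)^{2n}\le s^2,$$

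provided that $c_2$ is large enough. Taking the supremum over $\Delta$ gives

$$|(A_\vartheta,-B_\vartheta)H|+\|\Pi^+H\|\le s^2,\qquad|z|\le{\rm e}^s,\quad\vartheta\in Q. \tag{B.3}$$

Replacing $H(z)$ by $\frac12[H(z)+\overline{H(\bar z)}]$ preserves (B.3) and the degree bound, and makes $\gamma-H$ real. By (B.2) and (B.3), $\ell_j(\vartheta,\gamma-H)\ge4s^2$ on $Q$ for every $j$. Dividing $\gamma-H$ by $\bar\ell(\gamma-H)>0$ gives the required controller. $\square$
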